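# Optimal Perfect Agreements among Many Leaders: PSPACE-Completeness in Compact Games and Nearly Exact Black-Box Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Stackelberg games of Castiglioni, Marchesi, and Gatti, where $k$ leaders commit jointly to a correlated strategy and each may leave the agreement. An optimal equilibrium with perfect agreement can be found with $k2^{k-1}+1$ queries to a stability oracle, while the known hardness results concern the verification of a given solution. We prove that deciding whether the optimal value reaches a threshold is PSPACE-complete for two-action anonymous games, and for polymatrix games on trees of degree three with polynomially many actions. Both classes have polynomial-time oracles. If the game is a black box, accessed through payoff queries and oracle queries with numerical thresholds, deterministic algorithms need $k2^{k-1}-k$ queries. Finally, for utilities in $[0,1]$ and fixed $\epsilon\in(0,1)$, we reach the optimal value with $O(k^{\lceil 1/\epsilon\rceil-1})$ queries, provided that a leader may gain up to $\epsilon$ by leaving. This exponent is optimal in the same black-box model.

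## 1 Introduction

A player who can commit to a strategy may do better than in any equilibrium of the simultaneous game [Conitzer and Sandholm, 2006; von Stengel and Zamir, 2010]. With one leader and many followers, an optimal commitment to a *correlated* strategy is the solution of a linear program [Conitzer and Korzhyk, 2011].

Castiglioni, Marchesi, and Gatti [2019; 2021], henceforth CMG, extend this model to $k$ leaders, who may defect one after another and become followers. A commitment is *perfectly stable* if no further defection is profitable after any sequence of defections. The Pareto optimal ones are called *Stackelberg correlated equilibria with perfect agreement* (SCE-PAs). CMG find *some* SCE-PA with $k+1$ queries to a *stability oracle*, and an *optimal* one with $k2^{k-1}+1$ queries. They implement the oracle in polynomial time for anonymous games, symmetric games, and graphical and polymatrix games of bounded treewidth. (We use the numbering of their extended 2019 version.)

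The known lower bounds are far from this upper bound. Theorem 5 of CMG shows that verifying the perfect stability of a *given* commitment is coNP-hard, in games for which only a decision form of the oracle is shown to be efficient. It does not exclude a polynomial-time algorithm for any class listed above. Their Proposition 2 shows, with three players, that the identity of the last defector matters, but it gives no growing lower bound on queries. We know of no stronger results for this problem.

PSPACE-hardness is known for optimal normal-form correlated equilibria of extensive-form games [Cheval et al., 2025]. In the classes we study, optimal correlated equilibria are easy [Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2011], so the difficulty comes from the defections.

We borrow three ideas. Encoding truth values by defections is due to CMG, and having one player per literal is common in reductions (see, e.g., Brice et al. [2026]). Deriving inapproximability of stochastic problems from interactive proofs follows Condon et al. [1997]. Our query bounds use the standard sensitivity argument (see Nisan [1991]).

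### Original Contributions

First, we determine the complexity of the optimal value in all four classes of CMG. Its threshold problem is **PSPACE-complete** for anonymous games with two actions, and for graphical and polymatrix games on trees of degree three with polynomially many actions (Theorems 1 and 3). For symmetric games it is in P. With utilities in $[0,1]$, it is hard even to tell value $0$ from value close to $1$. In the hard classes, the Strong Exponential Time Hypothesis (SETH) also excludes time $2^{(1-\delta)k}$ times a polynomial, for every $\delta>0$ (Theorem 2).

Second, we show that the query count of CMG is **optimal up to an additive $k+1$** for deterministic algorithms, and up to a constant factor for randomized ones (Theorem 4). This holds unconditionally in the black-box model of Section 5.

Third, for utilities in $[0,1]$, we give a **polynomial-time approximation scheme** whenever the oracle is efficient (Theorem 5). It loses nothing in the objective or the incentive constraints, and relaxes stability by $\epsilon$. For every fixed $\epsilon\in(0,1)$, its $O(k^{\lceil1/\epsilon\rceil-1})$ queries are optimal up to a constant factor in the black-box model (Theorem 6).

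Proofs omitted from the main text are in Appendices A–D.

## 2 Preliminaries

### 2.1 Finite Games and Correlation

A game $G$ has players $N$, finite action sets $S_p$, and utilities $u_p$ on $S=\prod_pS_p$, extended linearly to $\Delta(S)$. For $P\subseteq N$, let $\mathcal X_P$ be the set of $x\in\Delta(S)$ satisfying the *incentive constraints*

$$\sum_{s_{-p}}x(s_p,s_{-p})\big(u_p(s_p,s_{-p})-u_p(s'_p,s_{-p})\big)\ge0\qquad(p\in P;\ s_p,s'_p\in S_p).$$

Then $\mathcal X_N$ is the nonempty set of correlated equilibria (CEs) [Aumann, 1974].

We write $\ell$ for the input length. A representation is *compact* if the numbers of players and actions are polynomial in $\ell$ and each $u_p(s)$ is a rational computable in polynomial time. Two compact classes matter here.

- In a *binary anonymous game*, the actions are $0$ and $1$. A player's utility depends on her own action and on how many others play $1$.
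- A *tree game* is a polymatrix game on a tree of maximum degree three: each utility is a sum of two-player payoffs over the incident edges. It is also a graphical game of polynomial size and treewidth one.

### 2.2 Stackelberg Games and Perfect Agreements

A *Stackelberg game* (SG) splits $N$ into leaders $L=\{1,\dots,k\}$ and followers $F$. Let $\Pi_L$ be the set of sequences of distinct leaders. A sequence $\pi$ records who has defected, and we also treat it as a set. Appending $p$ gives $\pi p$. We write $A+q$ for $A\cup\{q\}$, $e_p$ for a unit vector, and $\mathbf 1_A$ for an indicator vector.

**Definition 1.** A *commitment* is a vector $\mathbf x=[x_\pi]_{\pi\in\Pi_L}$ with $x_\pi\in\mathcal X_{\pi\cup F}$. It is *$\epsilon$-perfectly stable* if

$$u_p(x_\pi)\ge u_p(x_{\pi p})-\epsilon\qquad(\pi\in\Pi_L,\ p\in L\setminus\pi),$$

and *perfectly stable* if this holds with $\epsilon=0$. An *SCE-PA* is a perfectly stable commitment whose $x_\varnothing$ is Pareto optimal for the leaders among such commitments.

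For rational $\lambda\in[0,1]^L$, let $f_\lambda=\sum_{p\in L}\lambda_pu_p$. Let $\mathrm{OPT}_\epsilon$ be the maximum of $f_\lambda(x_\varnothing)$ over $\epsilon$-perfectly stable commitments, and let $\mathrm{OPT}=\mathrm{OPT}_0$. Some maximizer is Pareto optimal, so $\mathrm{OPT}$ is the value of an optimal SCE-PA.

### 2.3 The Stability Oracle

**Definition 2.** A *stability query* consists of $c\in[-1,1]^N$, a set $P\subseteq N$, and thresholds $b_p$ for some players. The oracle returns an $x\in\mathcal X_P$ maximizing $\sum_pc_pu_p(x)$ subject to $u_p(x)\ge b_p$, together with its utilities, or reports infeasibility.

CMG specify a threshold as $u_p(x_p)$ for a distribution $x_p$. In their algorithms $x_p$ is always an earlier answer, and their implementation uses only the number $u_p(x_p)$. By their Theorem 8, the oracle runs in polynomial time for binary anonymous, tree, and symmetric games.

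We need the recursion behind Theorem 7 of CMG, cut at a depth $1\le d\le k$. For $A\subseteq L$ with $|A|=d$, let $K^d(A)=\mathcal X_{A\cup F}$. For $|A|<d$, let

$$K^d(A)=\{x\in\mathcal X_{A\cup F}: u_q(x)\ge v^d_q(A+q)\ \text{ for all } q\in L\setminus A\},$$

where $v^d_p(A)=\min\{u_p(x):x\in K^d(A)\}$ for $p\in A$. We omit the superscript when $d=k$.

**Lemma 1** (essentially CMG).

1. *Every $K^d(A)$ contains all CEs.*
2. *If $\mathbf x$ is perfectly stable and $|\pi|\le d$, then $x_\pi\in K^d(\pi)$.*
3. *If $x_\varnothing\in K(\varnothing)$ and every $x_{\pi p}$ minimizes $u_p$ on $K(\pi p)$, then $\mathbf x$ is perfectly stable.*

*In particular, $\mathrm{OPT}=\max\{f_\lambda(x):x\in K(\varnothing)\}$.*

*Proof.* The first two items follow by downward induction. A CE $z$ lies in $K^d(A+q)$, so $u_q(z)\ge v_q^d(A+q)$. Likewise, $u_q(x_\pi)\ge u_q(x_{\pi q})\ge v^d_q(\pi q)$. The third item is the definition of $K$. ∎

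A maximizer $x$ can be made Pareto optimal with one more query: maximize $\sum_{p\in L}u_p$ on $\mathcal X_F$ with thresholds $u_p(x)$ for $p\in L$.

## 3 Games with Vetoes

All our lower bounds use one mechanism. The correlation device chooses among plans, and a leader who defects acquires a veto over some of them.

**Definition 3.** A *menu* is a finite set $\Omega$ of *plans*. Plan $\omega$ has rational payoffs $r(\omega)\in[0,1]^L$ and a *veto set* $V(\omega)\subseteq L$, with $r_p(\omega)<1$ for $p\in V(\omega)$. There is a *default* plan $\bot$ with $V(\bot)=\varnothing$. A plan is *available at $A$* if $V(\omega)\cap A=\varnothing$.

An SG *realizes* the menu if, for every $A\subseteq L$,

$$\{(u_p(x))_{p\in L}:x\in\mathcal X_{A\cup F}\}=\operatorname{conv}\{r(\omega):\omega\text{ is available at }A\}.$$

Stability and the objective depend only on the leaders' expected utilities. So, in such an SG, we may regard $x_\pi$ as a lottery over the plans available at $\pi$.

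**Lemma 2.** *Given a menu, one can build in polynomial time a binary anonymous SG and a tree SG that realize it. In both, utilities lie in $[0,1]$, leaders have two actions, and every follower has an action that always pays her $1$.*

A stability query may drop the followers' incentive constraints. For the query bounds we therefore use a third realization, in which every $\mathcal X_P$ is easy to describe.

**Definition 4.** In the *veto game* of a menu, a single follower $f$ picks a plan $\omega$ and each leader plays $0$ or $1$. The *outcome* is $\top$ if some leader in $V(\omega)$ plays $1$, and $\omega$ otherwise. Outcome $\omega$ pays $r(\omega)$ to the leaders and $1$ to $f$. Outcome $\top$ pays $1$ to every leader and $0$ to $f$. We set $V(\top)=\{f\}$.

**Lemma 3.** *In a veto game, for every $P\subseteq N$, we have $x\in\mathcal X_P$ if and only if all outcomes of positive probability are available at $P$. In particular, the game realizes the menu.*

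## 4 Computational Complexity of Optimal SCE-PAs

### 4.1 Lower Bounds

To punish a defector, the device may have to hurt other leaders. They accept this only if they could in turn be punished for defecting. We use such chains of threats to evaluate a game against nature [Papadimitriou, 1985].

A *layered formula* $\Phi$ consists of disjoint nonempty *layers* $L_1,\dots,L_d\subseteq L\setminus\{1\}$ and a list of *clauses*, which are subsets of their union. Each layer is a *choice* layer or a *coin* layer, and coin layers have two elements. A *prefix* of length $j$ is a sequence $q_1\dots q_j$ with $q_i\in L_i$.

For a prefix of length $d$, let $\rho(\pi)=1$ if some clause is disjoint from $\pi$, and $\rho(\pi)=0$ otherwise. For a prefix of length $j<d$, let $\rho(\pi)$ be the minimum of $\rho(\pi q)$ over $q\in L_{j+1}$ if this is a choice layer, and the average if it is a coin layer. Put $\rho(\Phi)=\rho(\varnothing)$.

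*The menu of $\Phi$.* Let $L_0=\{1\}$. Besides $\bot$, for every $0\le j\le d$ and $p\in L_j$ there are the following plans *aimed at $p$*.

- If $j<d$ and $L_{j+1}$ is a choice layer, there is one plan. It has veto set $L_{j+1}$ and imposes a fine of $1$ on every member of $L_{j+1}$.
- If $j<d$ and $L_{j+1}$ is a coin layer, there is one plan for each $q\in L_{j+1}$. It has veto set $L_{j+1}$ and imposes a fine of $2$ on $q$.
- If $j=d$, there is one plan for each clause $C$, with veto set $C$.

A plan aimed at $p\ne1$ also imposes a fine of $1$ on $p$. There are no other fines. Write $h_p(\omega)$ for the fine of $p$. Let $\kappa=2$ if there is a coin layer and $\kappa=1$ otherwise, and fix a rational $0<\sigma<1/\kappa$. A leader $p\neq1$ receives $\sigma(\kappa-h_p(\omega))$. Leader $1$ receives $1$ from the plans aimed at her and $0$ from all others.

**Lemma 4.** *In any SG realizing this menu, with $\lambda=e_1$,*

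$$\mathrm{OPT}=\rho(\Phi)\qquad\text{and}\qquad \mathrm{OPT}_\epsilon\le\rho(\Phi)+d\epsilon/\sigma\quad\text{for all }\epsilon\ge0.$$

*Proof. Upper bound.* Let $\mathbf x$ be $\epsilon$-perfectly stable. For a prefix $\pi$, let $m(\pi)$ be the probability under $x_\pi$ of the plans aimed at the last element of $\pi$, or at leader $1$ if $\pi=\varnothing$. The objective equals $m(\varnothing)$.

If $\pi q$ is a prefix, every plan that fines $q$ without being aimed at $q$ is vetoed by $q$. Hence $h_q(x_{\pi q})=m(\pi q)$, and stability gives

$$h_q(x_\pi)\le m(\pi q)+\epsilon/\sigma.\tag{1}$$

We claim that $m(\pi)\le\rho(\pi)+(d-j)\epsilon/\sigma$ for prefixes of length $j$. For $j=d$, either $\rho(\pi)=1$ or all clause plans are vetoed. Let $j<d$. If $L_{j+1}$ is a choice layer, then $m(\pi)\le h_q(x_\pi)$ for every $q\in L_{j+1}$. If it is a coin layer $\{q,q'\}$, then $2m(\pi)\le h_q(x_\pi)+h_{q'}(x_\pi)$. In both cases the claim follows from (1) by downward induction.

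*Lower bound.* For a prefix $\pi$, put total probability $\rho(\pi)$ on the plans counted by $m(\pi)$, as follows.

- Before a choice layer, use the unique plan.
- Before a coin layer, give probability $\rho(\pi q)/2$ to the plan for $q$.
- At length $d$, if $\rho(\pi)=1$, use a clause disjoint from $\pi$.

All these plans are available at $\pi$. Put the remaining probability on $\bot$, and use $\bot$ at every sequence that is not a prefix.

Extensions of non-prefixes are non-prefixes, so stability holds there. Consider a prefix $\pi$ of length $j$. If $j<d$, a leader $q\in L_{j+1}$ has expected fine at most $\rho(\pi q)$, and exactly $\rho(\pi q)$ after defecting. Leader $1$ gets $0$ by defecting. Every other remaining leader has no fine. Thus the commitment is perfectly stable, with value $\rho(\Phi)$. ∎

Our main result follows.

**Theorem 1.** *Fix $\gamma\in(0,1/2)$. For binary anonymous SGs and for tree SGs, with utilities in $[0,1]$ and $\lambda=e_1$, it is PSPACE-hard to distinguish between:*

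- *$\mathrm{OPT}\ge1-\gamma$;*
- *$\mathrm{OPT}=0$, and $\mathrm{OPT}_\epsilon\le\gamma$ for all $\epsilon\le k^{-\gamma}$.*

*Proof.* Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $\gamma$ [Shamir, 1992; Arora and Barak, 2009, Chapter 8].

Given an input, introduce a variable for each bit of the transcript, in the order in which the bits are sent. Append a variable for each gate of the circuit that computes the verifier's verdict. Write a CNF formula saying that all gates are correct and the verdict is acceptance. Each variable yields a layer consisting of its two literals. The verifier's bits yield coin layers, and all other variables yield choice layers. Clauses are read as sets of literals.

Then $\rho(\Phi)$ is the least rejection probability over all provers. It is $0$ for inputs in the language and at least $1-\gamma$ otherwise. Take $\sigma=1/3$, and add leaders outside the layers until $k\ge(3d/\gamma)^{1/\gamma}$. The size remains polynomial, and $d\epsilon/\sigma\le\gamma$ for $\epsilon\le k^{-\gamma}$. Lemmas 2 and 4 conclude the proof. ∎

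**Corollary 1.1.** *In each of the two classes:*

1. *It is PSPACE-hard to approximate the leaders' optimal social welfare within any polynomial factor.*
2. *Computing $\mathrm{OPT}$ remains PSPACE-hard when $F=\varnothing$.*
3. *Unless $\mathrm{PSPACE}=\Sigma_2^p$, it is not always possible to describe an optimal SCE-PA by a polynomial-size circuit that maps $\pi$ to the support and probabilities of $x_\pi$.*

Using two leaders per variable is wasteful if we care about the base of the exponential. In Appendix B we encode an assignment to a block of variables by the defection of exactly half of a group of leaders, with payoffs acting as a counter. This takes barely more than one leader per variable.

**Theorem 2.** *Assume SETH, and let $\delta>0$. Then $\mathrm{OPT}$ cannot be computed in time $2^{(1-\delta)k}\operatorname{poly}(\ell)$ for binary anonymous SGs or for tree SGs.*

### 4.2 Upper Bounds

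The recursion of Section 2.3 has depth $k$, which suggests a polynomial-space algorithm. However, its linear programs have exponentially many variables, and we have only an exponential bound on the length of their values. We handle this by enumerating bases and recomputing bits on demand.

**Theorem 3.** *For every compact representation, deciding whether $\mathrm{OPT}\ge t$ for a given rational $t$ is in PSPACE, and an optimal SCE-PA can be printed using polynomial working space. Hence the threshold problem is PSPACE-complete for binary anonymous SGs and for tree SGs.*

The remaining class of CMG is that of symmetric games, where permuting the players leaves the game unchanged. There, only the number of defectors matters.

**Proposition 1.** *In symmetric games, an optimal SCE-PA can be computed in polynomial time with $k+2$ stability queries. It consists of $k+1$ distributions, up to relabeling of the leaders.*

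## 5 Query Complexity of Optimal SCE-PAs

An algorithm that reads the whole game and has unlimited time needs no oracle. Unconditional query bounds therefore require a black-box model.

**Definition 5.** A *black-box algorithm* knows $L$, $F$, the action sets, and $\lambda$. It learns about utilities only through stability queries (Definition 2) and *payoff queries*, which return all utilities at one pure profile. Both kinds are counted. The algorithm must work whichever optimal answers the oracle selects. A randomized algorithm must succeed with probability at least $2/3$.

The recursion computes $k2^{k-1}$ numbers $v_p(A)$. We construct a game, of size exponential in $k$, in which slightly lowering any one of them, apart from $k$ exceptions, raises $\mathrm{OPT}$. Each such change is hidden behind a hyperplane with its own normal vector. By duality, one query detects at most one change.

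**Theorem 4.** *Let $k\ge2$ and $\lambda\ne0$. A deterministic black-box algorithm that outputs $\mathrm{OPT}$, or the distribution $x_\varnothing$ of an optimal perfectly stable commitment, needs at least $k2^{k-1}-k$ queries in the worst case. A randomized one needs at least a third as many. This holds with one follower and two actions per leader.*

The algorithm of CMG produces both outputs with $k2^{k-1}+1$ queries.

## 6 Approximately Stable Agreements

Long chains of threats become unnecessary once each leader tolerates a small loss. After each defection, the device can move a fixed amount of probability to a CE. After $\lceil1/\epsilon\rceil$ defections only the CE is left, and it needs no threat to support it.

In this section, utilities lie in $[0,1]$, $\epsilon\in(0,1)$, and $d=\lceil1/\epsilon\rceil-1$.

**Theorem 5.** *An $\epsilon$-perfectly stable commitment with $f_\lambda(x_\varnothing)\ge\mathrm{OPT}$ can be computed with at most*

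$$Q=2+\sum_{j=1}^{d}j\binom kj$$

*stability queries. For compact games with a polynomial-time oracle, the running time is polynomial in $\ell$ and $Q$.*

*Proof.* If $d\ge k$, use the exact recursion. Otherwise, compute a CE $z$. In order of decreasing $|A|$, compute a minimizer of $u_p$ on $K^d(A)$ for all $p\in A$ with $|A|\le d$. Call it $y_{\pi p}$ whenever $\pi p$ lists $A$. Finally, compute a maximizer $y_\varnothing$ of $f_\lambda$ on $K^d(\varnothing)$. This takes $Q$ queries, and $f_\lambda(y_\varnothing)\ge\mathrm{OPT}$ by Lemma 1.

With $\theta_j=j/(d+1)$, these distributions describe the vector

$$x_\pi=\begin{cases}(1-\theta_{|\pi|})\,y_\pi+\theta_{|\pi|}\,z&\text{if }|\pi|\le d,\\ z&\text{otherwise.}\end{cases}$$

We have $x_\varnothing=y_\varnothing$, and $x_\pi\in\mathcal X_{\pi\cup F}$ by convexity. For $|\pi|=j\le d$ and $p\in L\setminus\pi$,

$$u_p(x_{\pi p})\le(1-\theta_{j+1})u_p(y_\pi)+\theta_{j+1}u_p(z)=u_p(x_\pi)+\frac{u_p(z)-u_p(y_\pi)}{d+1}\le u_p(x_\pi)+\epsilon.$$

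The first inequality uses $u_p(y_{\pi p})\le u_p(y_\pi)$ if $j<d$, and $\theta_{d+1}=1$ if $j=d$. For $|\pi|>d$, defecting changes nothing. Lemma 5 in Appendix B bounds the length of all thresholds by $Q\operatorname{poly}(\ell)$, which gives the running time. ∎

By Theorem 1, time polynomial in $\ell$ and $1/\epsilon$ is impossible for binary anonymous or tree SGs unless $\mathrm P=\mathrm{PSPACE}$. In the black-box model, the exponent $d$ is exactly right.

**Theorem 6.** *Let $k>d$ and $\lambda=e_1$. A deterministic black-box algorithm that outputs the distribution $x_\varnothing$ of a commitment as in Theorem 5 needs at least $\lfloor(k-1)/d\rfloor^d$ queries in the worst case. A randomized one needs at least a third as many. For fixed $\epsilon$, the black-box query complexity is therefore $\Theta(k^{\lceil1/\epsilon\rceil-1})$.*

## 7 Discussion

CMG showed that an efficient stability oracle suffices to optimize over commitments that deter the *first* defection, and to find some SCE-PA. Our results show that optimizing while deterring *every* defection is PSPACE-complete, even in games with such an oracle. A tolerance of $\epsilon$ limits the relevant chains of defections to length $\lceil1/\epsilon\rceil-1$, which restores tractability for fixed $\epsilon$.

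Two questions remain open. The followers in our tree games have polynomially many actions, and we do not know the complexity when both the treewidth and all action sets are bounded. We also do not know whether randomization can save the factor of three that Theorem 4 allows.

## A Omitted Proofs for Section 3

**Proof of Lemma 2.** Call a profile *clean* if every follower receives $1$. In both constructions each follower can secure the maximum utility $1$, so $\mathcal X_F$ is exactly the set of distributions on clean profiles. We arrange that:

- every clean profile encodes a plan $\omega$ and pays $r(\omega)$ to the leaders;
- every plan is encoded by some clean profile;
- at a clean profile encoding $\omega$, leader $p$ gains strictly by switching her action if $p\in V(\omega)$, and is indifferent otherwise.

Then the incentive constraints of $p$ hold exactly when no plan she vetoes has positive probability, which proves the lemma.

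*Anonymous games.* Let $\omega_1,\dots,\omega_m$ be the plans other than $\bot$, and take $3m$ followers. Let $t$ be the total number of players choosing $1$, and call $3i-2$ the *code* of $\omega_i$. A follower receives $1$ if she plays $1$ or $t$ is a code, and $0$ otherwise. Leader $p$ receives:

- $r_p(\omega_i)$, if $t=3i-2$;
- $1$ if $p\in V(\omega_i)$ and $r_p(\omega_i)$ otherwise, if $t\in\{3i-3,3i-1\}$;
- $r_p(\bot)$, if $t\ge3m$.

A profile is clean exactly when $t$ is a code or all followers play $1$. In the first case, a leader's switch changes $t$ by one. In the second case, $t\ge3m$ whatever the leaders do, and the profile encodes $\bot$. The three properties follow.

*Tree games.* Place followers $f_1,\dots,f_k$ on a path, and attach leader $p$ to $f_p$. Followers choose plans and leaders choose $0$ or $1$. If $f_p$ plays $\omega$, leader $p$ receives $1$ when she plays $1$ and belongs to $V(\omega)$, and $r_p(\omega)$ otherwise.

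Follower $f_p$ receives $1$ minus penalties, which apply only if she plays some $\omega\ne\bot$. She then loses $1/3$ for each adjacent follower not playing $\omega$, and $1/3$ if leader $p$ plays $1$. This is a polymatrix game. A profile is clean exactly when all followers play $\bot$, or all play the same $\omega\ne\bot$ and all leaders play $0$. The three properties again follow. ∎

**Proof of Lemma 3.** A leader never gains by switching from $1$ to $0$. Switching from $0$ to $1$ gives her a strict gain if the outcome is a plan she vetoes, and changes nothing otherwise. So her constraints hold exactly when such outcomes have probability zero. The follower secures $1$ by playing $\bot$, so her constraints hold exactly when $\top$ has probability zero. ∎

## B Omitted Proofs for Section 4

**Proof of Corollary 1.1.** Start from the instances of Theorem 1.

(1) Multiply the utilities of all leaders except leader $1$ by $2^{-\ell}$. The perfectly stable commitments do not change, and the length stays polynomial in $\ell$. The optimal welfare is either at least $1-\gamma$ or at most $k2^{-\ell}$.

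(2) Make every follower a leader. A former follower $f$ can secure $1$, so $u_f(x_\pi)=1$ whenever $f\in\pi$. Under perfect stability this also holds when $f\notin\pi$. Her incentive constraints therefore always hold, and restricting to $\Pi_L$ gives a perfectly stable commitment of the original SG. Conversely, as CMG observe, any such commitment extends by ignoring the defections of former followers. So $\mathrm{OPT}$ is unchanged.

(3) If such circuits existed, we could decide $\mathrm{OPT}>0$ in $\Sigma_2^p$. Guess a circuit and check that its value is positive. Then check, for all $\pi$ and $p$, that its output is a distribution satisfying the incentive and stability constraints. ∎

**Proof of Theorem 2.** SETH [Impagliazzo and Paturi, 2001] states that there is no $c<1$ such that, for every $w$, satisfiability of $w$-CNF formulas with $m$ variables can be decided in time $O(2^{cm})$. Fix $h$ so large that $b=\lfloor\log_2\binom{2h}h\rfloor$ satisfies $(1-\delta)2h/b<1$.

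*Construction.* Split the variables into $d=\lceil m/b\rceil$ blocks of size at most $b$. Give block $i$ a set $L_i$ of $2h$ leaders, and fix a surjection from the $h$-subsets of $L_i$ onto the assignments of the block. Add leaders $1$ and $k=2hd+2$, and put $L_{d+1}=\{k\}$.

All payoffs below are to be divided by $h+2$. Unless stated otherwise, a plan pays $0$ to leader $1$ and $h+1$ to every other leader. Besides $\bot$, the plans are as follows.

- The *initial* plan pays $1$ to leader $1$ and to every member of $L_1$. Its veto set is $L_1$.
- For $i\le d$ and $p\in T\subseteq L_i$ with $|T|\le h$, plan $(T,p)$ pays $|T|$ to $p$. If $|T|<h$, it pays $|T|+1$ to the members of $L_i\setminus T$, who form its veto set. If $|T|=h$, it pays $1$ to the members of $L_{i+1}$ and has veto set $(L_i\setminus T)\cup L_{i+1}$.
- Take a clause, and $h$-subsets $T_i\subseteq L_i$ for the blocks it meets, whose assignments falsify it. For each such choice, a *final* plan pays $1$ to leader $k$. Its veto set is the union of these sets $L_i\setminus T_i$.

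For fixed $w$ the menu has polynomial size. Call a sequence *complete* if it lists $h$ members of $L_1$, then $h$ members of $L_2$, and so on up to $L_d$, followed by leader $k$. Call it *regular* if it is an initial segment of a complete sequence. With $\lambda=e_1$, we show that $\mathrm{OPT}=1/(h+2)$ if and only if the formula is unsatisfiable.

*Only if.* Take a perfectly stable $\mathbf x$ in which $x_\varnothing$ is the initial plan. Let $\pi$ be regular and end with $p\in L_i$, where $i\le d$, and put $T=\pi\cap L_i$. We claim that $x_\pi$ is the plan $(T,p)$.

By induction, $p$ received $|T|$ just before defecting, so she receives at most $|T|$ at $\pi$. Any available plan that pays her less than $h+1$ has the form $(T',p)$ with $T'\supseteq T$. Thus $(T,p)$ pays her $|T|$ and all other available plans pay her more. This proves the claim.

It follows that leader $k$ receives at most $1$ at every complete $\pi$, so some final plan is available there. Its sets satisfy $\pi\cap L_i\subseteq T_i$, with equality by cardinality. Hence the assignment encoded by $\pi$ falsifies a clause. Every assignment is encoded by some complete sequence.

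*If.* Use the initial plan at $\varnothing$, an available final plan at each complete sequence, and the plans $(T,p)$ above at the other regular sequences. Use $\bot$ elsewhere. At a regular sequence, a remaining leader other than $1$ either receives the maximum $h+1$, or extends the sequence regularly by defecting and keeps her payoff. Leader $1$ gets $0$ by defecting. At other sequences a defection changes nothing. So the commitment is perfectly stable.

By Lemma 2, an algorithm as in the statement would decide satisfiability in time $2^{(1-\delta)(2h/b)m}\operatorname{poly}(m)$ for every fixed $w$. This contradicts SETH. ∎

For the upper bounds, consider a compact game and a feasible program over $\mathcal X_P$ with at most $k$ thresholds $b_q$. Its objective is $u_p$, $f_\lambda$, or $\sum_{p\in L}u_p$. Adding a slack variable to each inequality gives a bounded set $\{\xi\ge0:M\xi=\beta\}$, where the entries of $\beta$ are $0$, $1$, and the thresholds.

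The matrix $M$ has polynomially many rows and full row rank, and it does not depend on the values of the thresholds. Each column can be computed in polynomial time from a name of polynomial length. So a basis can be stored in polynomial space and inverted in polynomial time. This gives:

$(\ast)$ *For every basis, the basic variables and the objective are affine functions of the thresholds, with rational coefficients computable in time $\operatorname{poly}(\ell)$.*

An optimum is attained at a feasible basis. The same is true for a lexicographic pair of objectives.

**Lemma 5.** *Suppose $Q$ such programs are solved in sequence, each threshold being an earlier optimal value. Then every optimal value, in lowest terms, has length at most $Q\operatorname{poly}(\ell)$.*

*Proof.* For an optimal basis of program $i$, let $D_i$ be the product of the denominators of the objective's coefficients in $(\ast)$. It has polynomial length. By induction, the $i$-th value times $D_1\cdots D_i$ is an integer. All values have magnitude at most $2^{\operatorname{poly}(\ell)}$. ∎

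**Proof of Theorem 3.** Represent rationals as unreduced fractions with positive denominators, and evaluate the functions in $(\ast)$ by multiplying out denominators. Represent $v_p(A)$ by the fraction obtained from the first optimal feasible basis in a fixed order.

If the numerators and denominators of the thresholds have at most $\Lambda$ bits, those of the results have at most $k\Lambda+\operatorname{poly}(\ell)$ bits. There are $k+1$ levels, so all integers have $2^{\operatorname{poly}(\ell)}$ bits. A bit position therefore fits in polynomial space.

We describe a procedure that returns a requested bit, or the sign, of the numerator or denominator of $v_p(A)$. It enumerates the bases and stores only the current one and the best feasible one so far. By $(\ast)$, each feasibility test, each comparison, and the final output asks for a sign or a bit of a polynomial-size formula over $+,-,\times$. The leaves of this formula are short integers and the numerators and denominators of the values $v_q(A+q)$.

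Given access to the bits of two $\Lambda$-bit integers, any bit or the sign of their sum, difference, or product can be computed in space $O(\log\Lambda)$. We recompute operand bits whenever they are needed. The formula is then evaluated in polynomial space, with at most one recursive call active at a time. The recursion has depth at most $k$, so the total space is polynomial.

At $A=\varnothing$, maximize $(f_\lambda,\sum_{p\in L}u_p)$ lexicographically in the same way. One more sign test compares $\mathrm{OPT}$ with $t$. By Lemma 1, printing the selected basic solution for every $\pi$, bit by bit, gives an optimal SCE-PA. Hardness is Theorem 1. ∎

**Proof of Proposition 1.** By downward induction, a permutation $\tau$ of the leaders maps $K(A)$ onto $K(\tau A)$, and $v_{\tau p}(\tau A)=v_p(A)$. So $v_p(A)$ depends only on $|A|$. One query for each size $k,\dots,1$ gives all minimizers up to relabeling. Two more queries give a Pareto optimal maximizer on $K(\varnothing)$. By Lemma 5 and Theorem 8 of CMG, the total time is polynomial. ∎

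## C Omitted Proofs for Section 5

**Lemma 6.** *Let $G_0$ and $G_i$, for $i\in I$, be SGs with the same leaders, followers, and actions. Suppose that:*

1. *for each $i\in I$, no output is correct for both $G_0$ and $G_i$;*
2. *every query has an answer that is valid for $G_0$ and for all but at most one $G_i$.*

*Then deterministic black-box algorithms need $|I|$ queries, and randomized ones need $|I|/3$.*

*Proof.* Fix such answers, and let the oracle of each game use them whenever they are valid. A query *hits* $i$ if its answer is invalid for $G_i$. With the same random bits, the runs on $G_0$ and $G_i$ coincide unless the run on $G_0$ hits $i$. This must always happen for a deterministic algorithm, and with probability at least $1/3$ for a randomized one. Sum over $i$. ∎

**Proof of Theorem 4.** Rename the leaders so that $\lambda_1>0$. A *node* is a pair $(A,p)$ with $p\in A\subseteq L$ such that neither $A$ nor $A\setminus\{p\}$ equals $\{1\}$. There are $k2^{k-1}-k$ nodes.

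If $(A,p)$ is a node and $q\in L\setminus A$, then $(A+q,q)$ is a node, which we call its *child*. Every node $(A+q,q)$ with $q\notin A\neq\varnothing$ is a child of some node $(A,p)$: take $p=1$ if $1\in A$, and any $p\in A$ otherwise.

*Construction.* Let $\alpha=1/(2k^2)$. For a node $\nu=(A,p)$, and for an extra index $0$ called the *root*, set

$$z^\nu=(|A|+1)\mathbf 1_L-e_p,\qquad g^\nu=\alpha\mathbf 1_{L\setminus A}-e_p,$$
$$z^0=\mathbf 1_L+Re_1,\qquad g^0=\lambda+\mathbf 1_{L\setminus\{1\}}.$$

For each node or root $\nu$, choose a rational basis $B_\nu$ of $(g^\nu)^\perp$ with entries in $[-\frac12,\frac12]$. The menu has these plans:

- *Main plans* of $\nu$, with payoffs $z^\nu\pm a$ for $a\in B_\nu$. Their convex hull contains a neighborhood of $z^\nu$ in the hyperplane $z^\nu+(g^\nu)^\perp$.
- One *spare plan* for each node $\nu$, with payoffs $z^\nu$.
- The default, with payoffs $(k+1)\mathbf 1_L$.

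The plans of node $(A,p)$ have veto set $L\setminus A$, and those of the root have veto set $L$. Since $g^0_1>0$, we can choose an integer $R\ge k+1$ such that $g^0\cdot r<g^0\cdot z^0$ for the payoffs $r$ of every non-root plan.

Let $G_0$ be the veto game of this menu. For a node $\nu=(A,p)$, obtain $G_\nu$ by changing the payoffs of its spare plan to $z^\nu-\delta e_p$, where the rational $\delta\in(0,\frac12]$ is fixed below. To comply with Definition 3, all menu payoffs are divided by one large constant, which we suppress.

In all these games $\bot$ is the outcome of a CE, so $v_1(\{1\})\le k+1$. Hence every lottery over root plans satisfies the constraint of leader $1$ in $K(\varnothing)$.

*Values in $G_0$.* We show by downward induction that $v_p(A)=|A|$ at every node $\nu=(A,p)$. The thresholds in $K(A)$ equal $|A|+1$, so $z^\nu$ is feasible.

A plan available at $A$ that does not belong to $\nu$ is either $\bot$ or a plan of another node $(A',p')$ with $A'\supseteq A$. Its payoffs satisfy $r_p\ge|A|+\frac12$, and $r_q-|A|-1\le k$ for all $q$. Thus $g^\nu\cdot(r-z^\nu)\le\alpha k^2-\frac12=0$. For the plans of $\nu$ this product is zero. So every feasible payoff vector $y$ satisfies

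$$y_p-|A|\ \ge\ \alpha\sum_{q\in L\setminus A}(y_q-|A|-1)\ \ge\ 0,$$

which completes the induction.

In $K(\varnothing)$, the leaders $q\ne1$ have threshold $1$. Hence $z^0$ is feasible, and every feasible $y$ satisfies

$$\lambda\cdot(y-z^0)\le g^0\cdot(y-z^0)\le0.$$

The last inequality is strict if a non-root plan has positive probability. So $\mathrm{OPT}=\lambda\cdot z^0$, and every optimal $x_\varnothing$ uses only root plans.

*Values in $G_\nu$.* The old spare payoffs lie in the hull of the main plans. Therefore no hull of available payoffs shrinks, and by downward induction no value $v_p(A)$ increases. The value at $\nu$ decreases strictly, because the new spare plan is feasible there.

Suppose the value decreases strictly at a child $(A+q,q)$ of a node $\mu=(A,p)$. For small $t>0$, the point $z^\mu-t(e_q+\alpha e_p)$ lies in the hull of the main plans of $\mu$ and satisfies the new thresholds. So the value at $\mu$ also decreases strictly. Iterating, we get $v_q(\{q\})<1$ for some $q\ne1$.

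For small $t>0$, the point

$$z^0+t\big((\lambda_q+1)e_1-\lambda_1e_q\big)$$

then lies in the hull of the root plans and is feasible. Its objective is $\lambda\cdot z^0+t\lambda_1$. Thus $\mathrm{OPT}$ is larger in $G_\nu$, whereas an optimal $x_\varnothing$ of $G_0$ keeps its value. This is condition 1 of Lemma 6.

*One query hits at most one node.* Say that $w\in\mathbb R^L$ *exposes* $\nu=(A,p)$ if

$$-\delta w_p>\max_{a\in B_\nu}|w\cdot a|.$$

This means that, in direction $w$, the changed spare plan beats all main plans of $\nu$.

The vectors $g^\nu$ of distinct nodes are not parallel, since each has a unique entry of largest magnitude, equal to $-1$, and they are distinct. So $B_\nu\cup B_{\nu'}$ spans $\mathbb R^L$ for distinct nodes $\nu,\nu'$. By equivalence of norms, we can fix $\delta$ such that

$$\max_{a\in B_\nu\cup B_{\nu'}}|w\cdot a|\ge\delta\|w\|_\infty$$

for all $w$ and all such pairs. Then no $w$ exposes two nodes.

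By Lemma 3, a stability query $(c,P,b)$ is a linear program over lotteries on the outcomes available at $P$. Write $U(\omega)\in\mathbb R^N$ for the utilities of outcome $\omega$ in $G_0$. There are two cases, and maxima range over the available outcomes.

- If the query is feasible in $G_0$, answer with an optimum in which the follower never plays a spare plan. One exists, since a spare plan is an average of main plans with the same veto set. By duality, the optimal value is $\max_\omega(c+\eta)\cdot U(\omega)-\eta\cdot b$ for some $\eta\ge0$ supported on the players with thresholds. Let $w$ be the restriction of $c+\eta$ to $L$.
- If it is infeasible, Farkas' lemma gives such an $\eta$ with $\max_\omega\eta\cdot U(\omega)<\eta\cdot b$. Let $w$ be the restriction of $\eta$ to $L$.

The main and spare plans of $\nu$ have the same veto set and pay the follower the same amount. So, unless $w$ exposes $\nu$, the relevant maximum is unchanged in $G_\nu$, and $\eta$ certifies the same answer there.

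Finally, a payoff query can distinguish $G_\nu$ from $G_0$ only if the follower plays the spare plan of $\nu$. This establishes condition 2, and Lemma 6 applies. ∎

## D Omitted Proofs for Section 6

**Proof of Theorem 6.** Partition $W=L\setminus\{1\}$ into $d$ choice layers, each of size at least $\lfloor(k-1)/d\rfloor$. Let $\Phi_0$ have a clause $C_B=W\setminus B$ for every $B\subseteq W$ with $|B|\le d$. For each set $T$ consisting of one element from every layer, obtain $\Phi_T$ by replacing $C_T$ with $W$. There are at least $\lfloor(k-1)/d\rfloor^d$ such sets.

The only clause of $\Phi_0$ disjoint from $T$ is $C_T$. Hence $\rho(\Phi_0)=1$ and $\rho(\Phi_T)=0$. There are no coin layers and $d\epsilon<1$, so we may choose a rational $\sigma\in(d\epsilon,1)$. Let $G_0$ and $G_T$ be the veto games of the menus of Section 4.1. We name clause plans by pairs $(p,B)$ with $p\in L_d$, so that all these games have the same actions.

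By Lemma 4, a correct output for $G_0$ has value $1$. Its outcome is therefore always the plan aimed at leader $1$. It also has value $1$ in $G_T$, where $\mathrm{OPT}_\epsilon\le d\epsilon/\sigma<1$. So it is not correct for $G_T$.

Consider a stability query with set $P$, and put $B=P\cap W$. In $G_0$, and in every $G_T$ with $T\ne B$, a clause plan $(p,B')$ can be available at $P$ only if $B\subseteq B'$. In that case $(p,B)$ exists, is available, and has the same payoffs. All these games thus have the same available utility vectors. The query can be answered identically in all of them, with the follower playing no clause plan other than those indexed by $B$.

A payoff query can distinguish $G_T$ from $G_0$ only if the follower plays a plan $(p,T)$. Lemma 6 gives the lower bounds, and Theorem 5 gives the matching upper bound for fixed $\epsilon$. ∎
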